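\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\wmax}{W_{\max}}
\newcommand{\what}{\hat W}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title{Stability of TCP CUBIC Beyond the Fluid Model:\\ the Many-Flow Limit and a Bandwidth-Delay Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The fluid model of TCP CUBIC due to Vardoyan, Hollot and Towsley is locally asymptotically stable for every capacity and delay. We show that this property comes from the model's moment closure, and that the population of flows it describes does not have it. We analyze the exact many-flow limit of flows that follow CUBIC's window function on one link with one constant round-trip time. Let $b$ be the decrease factor and $C\tau\ge1$ the per-flow bandwidth-delay product in packets. For the loss function of the fluid model, and a round-trip time that is small compared with CUBIC's recovery time, we prove that: (1) every fixed point is \emph{unstable} if $bC\tau$ exceeds $\pi/2$ by a fixed margin, whether flows share one loss rate or suffer losses in proportion to their windows; (2) for a shared loss rate and $b\le0.3$, which includes the standard value, this threshold is \emph{sharp}, the fixed point being locally exponentially stable a fixed margin below it; and (3) for a shared loss rate and large $C\tau$, one loss-free round trip starts an oscillation that never ends. The sharp threshold extends to all sufficiently steep loss functions. The key step is a proof that, in the setting of (2), the infinite-dimensional transfer function of the population is minimum phase.
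\end{abstract}

\section{Introduction}
CUBIC \cite{ha,rfc} is the default congestion controller in Linux, so its stability matters for much of the Internet. After a loss, its congestion window (\emph{cwnd}) climbs quickly, levels off near its previous maximum, and then probes upward. The plateau was designed to make the protocol stable. Vardoyan, Hollot and Towsley \cite{vht} gave this idea an analytical basis. They wrote differential equations (DEs) for the window before the last loss, $\wmax$, and the time since that loss, $s$. They then proved that the fixed point is locally asymptotically stable whatever the capacity and delay. This sets CUBIC apart from Reno, whose fluid models lose stability at large bandwidth-delay product (BDP).

A fluid model stands for the average of many flows. The model of \cite{vht} obtains the average window by evaluating the cubic function at the average state. At the fixed point, this puts the whole population on the plateau, where a small change in the loss rate has no immediate effect on the window. In an actual population, flows are spread along the cubic curve, and every additional loss removes a fraction $b$ of some window. Whether many CUBIC flows are stable is therefore a question that the fluid model leaves open.

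We address it by keeping the full distribution of $(\wmax,s)$. When the round-trip time is short compared with CUBIC's recovery time of several seconds, we find a threshold at
\[
C\tau=\frac{\pi}{2b}\quad\text{packets per flow}.
\]
This is about eight packets for the value $b=0.2$ used in \cite{vht}, and about five for the standard value $b=0.3$. Only the size of the multiplicative decrease enters the formula. To leading order, the plateau adds no delay margin.

Instability above the threshold is decided on the time scale of a round trip. Stability below it is harder to prove, because none of the slow modes of the distribution may grow. CUBIC's moment equations do not close, and its dynamics are not monotone: a flow with a smaller $\wmax$ leaves its plateau earlier and can overtake a larger one. We control the slow modes through a random recursion for the response of a single flow. The argument needs only one exact identity for the stationary distribution.

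This paper makes the following contributions:
\begin{itemize}
\item the exact many-flow limit, and the one step at which the fluid model departs from it;
\item a sharp threshold between local exponential stability and instability, for a shared loss rate, $b\le0.3$ and any sufficiently steep loss function (Theorem \ref{thm:sharp});
\item instability above the threshold for all $b$ when losses per round trip are rare, also for losses proportional to windows (Theorem \ref{thm:unstable});
\item for a shared loss rate and large BDP, the size and persistence of the oscillation that follows one loss-free round trip (Proposition \ref{prop:osc}).
\end{itemize}

Section \ref{sec:bg} reviews earlier work and Section \ref{sec:model} defines the model. Section \ref{sec:analysis} contains the analysis. Section \ref{sec:ex} applies it to the configurations simulated in \cite{vht}, and Section \ref{sec:concl} concludes. One elementary inequality is proved in the Appendix.

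\section{Background}\label{sec:bg}
Misra \emph{et al.} \cite{mgt} obtain a fluid model of Reno by taking expectations in a Poisson-driven equation. Hollot \emph{et al.} \cite{hollot} and Raina and Wischik \cite{rw} study when such models lose stability. The constant $\pi/2$ is the classical stability limit of $\dot x(t)=-ax(t-1)$, and it appears in congestion control in the work of Johari and Tan \cite{jt}. Genin and Marbukh \cite{gm} report that fluid models and packet simulations can disagree about instability.

Baccelli \emph{et al.} \cite{bmr} introduce a model for the distribution of Reno windows, and McDonald and Reynier \cite{mr} prove that it is the many-flow limit. Our limit is of the same kind. Reynier \cite{reynier} derives a stability condition for that model under the simplifying assumption that a perturbation shifts all windows equally.

For CUBIC, Belhareth \emph{et al.} \cite{bel} use a mean-field model to evaluate performance. Poojary and Sharma \cite{ps} study the stationary window of one flow under a constant loss probability. Scherrer \emph{et al.} \cite{sps} prove that competition between BBR and CUBIC can oscillate; the oscillation is driven by BBR's probing, and CUBIC is represented by the fluid model of \cite{vht}. We know of no earlier stability or instability theorem for the many-flow limit of CUBIC.

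Several of our tools are standard: contraction on average \cite{df}, pathwise differentiation \cite{glasserman}, Volterra resolvents \cite{gls}, and the tracking of characteristic roots as a delay increases \cite{cg}. The main new ingredient is Proposition \ref{prop:minphase}.

\section{The Model}\label{sec:model}
In this section, we define a population of flows, pass to the limit, and compare the limit with the fluid model. As in \cite{vht}, the round-trip time is constant and every loss causes a decrease. Slow start, fast convergence and the Reno-friendly mode are omitted. The letter $A$ denotes a constant that may change from line to line.

\subsection{The Many-Flow Model}
\begin{table}[h]
\centering
\begin{tabular}{l|l}
Term & Definition\\\hline
$C$, $\tau$ & capacity per flow, round-trip time\\
$b\in(0,1)$, $c>0$ & CUBIC's decrease and scaling factors\\
$W$, $\wmax$, $s$ & a flow's \emph{cwnd}, its \emph{cwnd} before the last loss, the time since that loss\\
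$m(t)$ & mean \emph{cwnd} in the many-flow limit\\
$p(w)$ & loss probability when the mean \emph{cwnd} is $w$
\end{tabular}
\caption{Notation.}
\end{table}

The window of a flow is
\begin{equation}\label{eq:cubic}
W=c(s-K)^3+\wmax,\qquad K=(b\wmax/c)^{1/3}>0 .
\end{equation}
At a loss, $(\wmax,s)$ jumps to $(W,0)$, so $W$ is multiplied by $1-b$. It is convenient to use
\[
Z=(bW/c)^{1/3}=F(K,s),\qquad F(K,T)=\big(K^3+b(T-K)^3\big)^{1/3}.
\]
A loss then sends $(K,s)$ to $(Z,0)$. With $x=T-K$, the partial derivatives of $F$ satisfy
\begin{equation}\label{eq:F}
F^2F_K=K^2-bx^2,\qquad F^2F_T=bx^2,\qquad KF_K+TF_T=F .
\end{equation}

\begin{claim}\label{cl:F}
We have $0\le F_T\le\ell:=\max\{b^{1/3},b(1-b)^{-2/3}\}$ and $|F_K|\le1$. On the set $|x|\ge K/2$, $|F_K|$ is bounded away from one.
\end{claim}
\begin{proof}
Put $v=x/K\ge-1$. Then $F_T=bv^2(1+bv^3)^{-2/3}$, which gives the first bound, and $F_K=(1-bv^2)(1+bv^3)^{-2/3}$. For $v<0$ we have $0<1-bv^2\le1+bv^3<(1+bv^3)^{2/3}$. For $v>0$ we have $-b^{1/3}\le F_K<1$, and $F_K\to-b^{1/3}$ as $v\to\infty$.
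\end{proof}
In particular, whatever the losses,
\begin{equation}\label{eq:growth}
Z(t)\le Z(t')+\ell(t-t')\qquad\text{for }t\ge t'.
\end{equation}

Let $p:[0,\infty)\to[0,1]$ be continuous, nondecreasing and not identically zero. The choice made in \cite{vht} is
\begin{equation}\label{eq:p}
p(w)=\max(1-C\tau/w,\,0).
\end{equation}
Consider $N$ flows with average window $\bar W$. Flow $i$ receives losses with one of two intensities:
\begin{align*}
\text{(S), shared:}\quad &r(t), &&\Lambda(w)=wp(w)/\tau;\\
\text{(P), proportional:}\quad &r(t)\,W_i(t-\tau), &&\Lambda(w)=p(w)/\tau.
\end{align*}
In both cases $r(t)=\Lambda(\bar W(t-\tau))$ for $t>\tau$, so the two rules give the same total loss rate. Rule (S) underlies the fluid model, as we show below. Rule (P) corresponds to independent packet drops.

The state of a flow is $(K,s)$, together with its window over the last round trip under (P). Initial states are i.i.d., with $\E W(0)<\infty$ and bounded past windows. On $[0,\tau]$, $r$ is a prescribed bounded nonnegative function, which represents the losses already under way.

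The \emph{many-flow limit} is a single flow driven by
\begin{equation}\label{eq:limit}
r(t)=\Lambda(m(t-\tau))\quad(t>\tau),\qquad m(t)=\E W(t).
\end{equation}
It is determined uniquely, one round trip at a time, and $m$ is finite and continuous by \eqref{eq:growth}.

\begin{proposition}
Under either rule, $\E|\bar W(t)-m(t)|\to0$ for every $t$ as $N\to\infty$.
\end{proposition}
\begin{proof}
Pair each flow with a copy of the limit that has the same initial state and is constructed by thinning the same Poisson measure. The copies are i.i.d., and they coincide with the flows on $[0,\tau]$. By \eqref{eq:growth}, on bounded intervals a flow and its copy are dominated by an integrable variable that does not depend on $N$. Suppose the claim holds on $[0,j\tau]$. By dominated convergence, the difference between the two functions $r$ tends to zero in $L^1[0,(j+1)\tau]$, in probability. Hence a flow equals its copy on that interval with probability tending to one. Domination and the law of large numbers give the claim on $[0,(j+1)\tau]$.
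\end{proof}

\subsection{Relation to the Fluid Model}
Under (S), the losses of the limiting flow form a Poisson process with deterministic rate $r$. Taking expectations gives
\begin{equation}\label{eq:means}
\frac{d}{dt}\E\wmax=-(\E\wmax-m)\,r,\qquad \frac{d}{dt}\E s=1-r\,\E s .
\end{equation}
These are exactly the two DEs of \cite{vht}. The fluid model closes them by replacing $m=\E W(\wmax,s)$ with $W(\E\wmax,\E s)$. For Reno the window function is linear, and this step is exact. For CUBIC it is the only approximation made. The true mean obeys
\begin{equation}\label{eq:mdot}
\dot m=3c\,\E(s-K)^2-b\,m\,r .
\end{equation}
Thus $\dot m$ responds at once to a change in $r$. At the fixed point of the fluid model, it does not.

\section{Analysis of TCP CUBIC}\label{sec:analysis}
In this section, we first find the fixed point and reduce the parameters to dimensionless form. Next, we show that stability is decided by a characteristic equation. We then prove that the transfer function in that equation has no zeros in the right half-plane, and deduce the threshold. Finally, we examine the oscillation at large BDP.

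\subsection{Fixed Point Analysis}
A \emph{fixed point} is a stationary solution of \eqref{eq:limit} in which $W$ has finite moments of all orders. We write $\hat\mu$ for the law of its state, $\what$ for its mean window, and $\hat p=p(\what)$. Since windows grow in the absence of loss, $\hat p>0$.

Let $\mathcal F$ be the set of locally Lipschitz functions $f(K,s)$ with $|\nabla f|\le(1+K+s)^2$. For laws with finite third moments, put $\|\mu-\mu'\|=\sup_{f\in\mathcal F}|\mu f-\mu'f|$. The functions $Z$, $Z^2$ and $Z^3$ are multiples of elements of $\mathcal F$.

\begin{claim}\label{cl:forget}
Suppose losses are Poisson with a deterministic rate in $[1/2,3/2]$. Then the transition operators satisfy $P_{t',t}\mathcal F\subset Ae^{-\gamma(t-t')}\mathcal F$, where $A,\gamma>0$ depend only on $b$.
\end{claim}
\begin{proof}
Take $t'=0$. After a loss that leaves the value $K$, the time $T$ to the next loss satisfies $|T-K|\ge K/2$ with conditional probability at least $1-e^{-K/4}+e^{-9K/4}$. This is bounded below in $K$. By Claim \ref{cl:F}, for some $\epsilon_0>0$,
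\begin{equation}\label{eq:contract}
\E\big[\,|F_K(K,T)|\;\big|\;\text{past}\,\big]\le1-\epsilon_0 .
\end{equation}
Fix the loss times and differentiate the state at time $t$ with respect to the initial state. If there are $n$ losses, the derivative is bounded by a constant times a product of $(n-1)^+$ factors $|F_K|\le1$. Its expectation is therefore at most $A[(1-\epsilon_0)^{t/4}+\Pr(n\le t/4)]$, which decays exponentially. By \eqref{eq:growth}, $1+K+s$ grows by at most a factor $A(1+t)$. The chain rule completes the proof.
\end{proof}

From now on, $T$ is exponential with mean one and independent of $K$. By \eqref{eq:contract}, the chain $K\mapsto F(K,T)$ contracts the Wasserstein distance. It thus has a unique invariant law $\nu$ with finite mean. All moments of $\nu$ are finite, since $F^3\le(1-b/2)K^3+AT^3$. For $K\sim\nu$, invariance gives $\E(T-K)^3=0$, that is,
\begin{equation}\label{eq:psi}
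\E\psi(K)=0,\qquad \psi(K)=K^3-3K^2+6K-6 .
\end{equation}
Define $q=\E[(T-K)^2\mid K]=1+(K-1)^2$. Then \eqref{eq:psi} says that $\kappa:=\E K^3=3\,\E q$.

\begin{proposition}\label{prop:fixed}
Under (S) there is exactly one fixed point. It satisfies $\what^4\hat p^{\,3}=\kappa c\tau^3/b$, where $3\le\kappa\le9.6$.
\end{proposition}
\begin{proof}
At loss rate one, the law of $(K,T)$ with $K\sim\nu$ is stationary for $(K,s)$, and under it $Z\sim\nu$. It is the only such law by Claim \ref{cl:forget}. As $F$ is homogeneous, the mean window at loss rate $\lambda$ is $\kappa c/(b\lambda^3)$. Setting $\lambda=\what\hat p/\tau$ gives the stated equation, which has exactly one root. Clearly $\kappa\ge3$. Since $\E K\ge(\E K^2)^2/\kappa$, identity \eqref{eq:psi} gives $\kappa\le6+3\E K^2-6(\E K^2)^2/\kappa\le6+3\kappa/8$.
\end{proof}
The fluid model has the same fixed-point equation with $\kappa=1$.

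\subsection{Change of Variables}
Consider a fixed point under either rule, and assume that $p$ is differentiable at $\what$. Define
\begin{equation}\label{eq:params}
\theta=\what\hat p,\qquad \Gamma=\frac{\what\Lambda'(\what)}{\Lambda(\what)},\qquad a=b\,\Gamma\theta .
\end{equation}
Here $\theta$ is the number of losses per flow per round trip, and $\Gamma$ measures the steepness of the loss function. For \eqref{eq:p} we have $\what=C\tau+\theta$, and
\begin{equation}\label{eq:pparams}
\Gamma=1/\hat p,\quad a=b\what\quad\text{under (S)};\qquad a=bC\tau\quad\text{under (P)}.
\end{equation}

We now measure $t$, $s$, $K$ and $Z$ in units of $\tau/\theta$. The mean loss rate becomes one and the delay becomes $\theta$. Let $\kappa$ be the stationary mean of $Z^3$, which agrees with its earlier meaning under (S). Then
\begin{equation}\label{eq:theta}
\theta=\kappa^{1/3}\,\tau\,(b\what/c)^{-1/3}.
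\end{equation}
Put $y=m/\what-1$ and $u=r/\Lambda(\what)-1$. The loss intensity is $(1+u(t))\rho(t)$, where $\rho=1$ under (S) and $\rho(t)=Z(t-\theta)^3/\kappa$ under (P). The feedback law is
\begin{equation}\label{eq:feedback}
u(t+\theta)=\Gamma y(t)+o(y(t)),\qquad t>0.
\end{equation}

\begin{definition}
Let $\mu_t$ be the law of the state. Under (S), the fixed point is \emph{locally exponentially stable} if there are $A,\sigma>0$ such that
\[
|u(t)|+\|\mu_t-\hat\mu\|\le ADe^{-\sigma t}
\]
whenever $D=\sup_{[0,\theta]}|u|+\|\mu_0-\hat\mu\|$ is small enough. Under either rule, a fixed point is \emph{unstable} if there is $\epsilon>0$ such that, for all small $\delta\ne0$, the solution with $\mu_0=\hat\mu$ and $u=\delta$ on $[0,\theta]$ has $\sup_t|y(t)|>\epsilon$.
\end{definition}

\begin{claim}\label{cl:moments}
Every fixed point has $b/64\le\kappa\le A(1+\theta)^3$. If $\theta\le1$, then $\E Z^n\le A_n$ for all $n$. The constants depend only on $b$ and $n$.
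\end{claim}
\begin{proof}
Only (P) needs a proof. The mean loss rate is one, so $\Pr(s\ge1/2)\ge1/2$. Also $Z^3\ge b(K^3+(s-K)^3)\ge bs^3/4$, which gives $\kappa\ge b/64$. Stationarity of $\E Z^n$ gives
\[
\big(1-(1-b)^{n/3}\big)\E[Z^n\rho]=n\E[Z^{n-1}F_T]\le n\ell\,\E Z^{n-1}.
\]
By \eqref{eq:growth}, $\rho\ge Z^3/(8\kappa)$ when $Z\ge2\ell\theta$. Hence $\E Z^{n+3}\le(2\ell\theta)^{n+3}+A_n\kappa\,\E Z^{n-1}$. The case $n=1$ bounds $\kappa$, because $\kappa^{4/3}\le\E Z^4$. Induction bounds the other moments.
\end{proof}

\subsection{Linearization}
In this subsection we assume $\theta\le1$ under (P). Let $P^u_{t',t}$ be the transition operator for a given input $u$, and let $J$ be the change of state caused by a loss. For a function $f$ of the state, define
\[
g^u_f(t',t)=\hat\mu\big[\rho\cdot\big(P^u_{t',t}f-(P^u_{t',t}f)\circ J\big)\big].
\]
The generators for the inputs $u$ and $0$ differ only by the jump term $u\rho\,(f\circ J-f)$, and $\hat\mu$ is invariant for the input $0$. So the derivative of $\hat\mu P^u_{t',t}f$ in $t'$ is $u(t')g_f^u(t',t)$ almost everywhere. Integrating gives the variation-of-constants formula
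\begin{equation}\label{eq:duhamel}
\mu_tf-\hat\mu f=(\mu_0-\hat\mu)P^u_{0,t}f-\int_0^tu(t')\,g^u_f(t',t)\,dt' .
\end{equation}
For $f\in\mathcal F$, integrability follows from \eqref{eq:growth}. When $f=Z^3/\kappa$, the left side is $y(t)$ and we omit the subscript $f$. Put
\[
g(t)=g^0(0,t),\qquad G(z)=\int_0^\infty e^{-zt}g(t)\,dt,\qquad \Delta(z)=1+\Gamma e^{-z\theta}G(z).
\]
Under (S), the \emph{transfer function} $G$ depends only on $b$.

\begin{claim}\label{cl:kernel}
If $|u|\le1/2$, then, with $A$ depending only on $b$,
\begin{align}
|g^u(t',t)-g(t-t')|&\le A(1+t-t')^{10}\sup_{[t',t]}|u|,\label{eq:k1}\\
|g(t)-g(0)|&\le At(1+t)^9.\label{eq:k2}
\end{align}
Under (P), $g(0)\ge b-A\theta$. Under (S), $g(0)=b$ and $|g^u_f(t',t)|\le Ae^{-\gamma(t-t')}$ for $f\in\mathcal F$.
\end{claim}
\begin{proof}
Let $U=1+Z(t'-\theta)+\ell(1+t-t')$ under (P), and use $Z(t')$ in place of $Z(t'-\theta)$ under (S). On $[t',t]$ we have $Z\le U$ and $\rho\le AU^3$, with or without an extra loss at $t'$. Couple the processes with inputs $u$ and $0$ by thinning. They separate with probability at most $AU^3(t-t')\sup|u|$. So the left side of \eqref{eq:k1} is at most $A(t-t')\sup|u|\,\E U^9$.

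Now take $t'=0$. Over time $t$, the conditional mean of $Z^3$ changes by at most $AtU^6$, so the left side of \eqref{eq:k2} is at most $At\,\E U^9$. The moment bounds give both inequalities.

Next, $g(0)=b\,\E[\rho Z^3]/\kappa$. Under (P), use $Z(-\theta)^3\ge Z(0)^3-3\ell\theta U^2$ and $\E Z^6\ge\kappa^2$. The final bound follows from Claim \ref{cl:forget}.
\end{proof}

We use the Paley--Wiener theorem \cite[Ch.~2]{gls}: if $k\in L^1(0,\infty)$ and its Laplace transform avoids $-1$ on $\re z\ge0$, then there is $k_1\in L^1(0,\infty)$ such that $u+k*u=w$ implies $u=w-k_1*w$.

\begin{proposition}\label{prop:lin}
(a) Under (S), if $\Delta$ has no zero with $\re z\ge0$, the fixed point is locally exponentially stable. (b) Under either rule, if $\Delta(z_0)=0$ with $\re z_0>0$, the fixed point is unstable.
\end{proposition}
\begin{proof}
Let $k(t)=\Gamma g(t-\theta)$ for $t>\theta$, and $k=0$ otherwise. Equations \eqref{eq:feedback} and \eqref{eq:duhamel} give
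\begin{equation}\label{eq:volterra}
u+k*u=u_0+R .
\end{equation}
Here $u_0=u$ and $R=0$ on $[0,\theta]$, while for $t>0$,
\[
u_0(t+\theta)=\frac{\Gamma}{\kappa}(\mu_0-\hat\mu)P^u_{0,t}Z^3,\qquad
R(t+\theta)=-\Gamma\int_0^tu(t')\big[g^u(t',t)-g(t-t')\big]dt'+o(y(t)).
\]
Below, $o(1)$ refers to $\epsilon\to0$.

(a) Since $\Delta\to1$ at infinity in $\re z\ge-\gamma/3$, there is $\sigma\in(0,\gamma/3)$ such that $\Delta\neq0$ on $\re z\ge-\sigma$. The geometric mean of \eqref{eq:k1} and the exponential bound gives
\[
|g^u(t',t)-g(t-t')|\le A(\sup|u|)^{1/2}e^{-\gamma(t-t')/3}.
\]
Suppose $D\le\epsilon$ and $|y|\le\epsilon$ on $[0,t_1]$, so that $|u|\le A\epsilon$ there. Write $\|w\|_\sigma=\sup_{t\le t_1}e^{\sigma t}|w(t)|$. With constants independent of $t_1$,
\[
\|u_0\|_\sigma\le AD,\qquad \|y\|_\sigma\le A(D+\|u\|_\sigma),\qquad \|R\|_\sigma\le o(1)(D+\|u\|_\sigma).
\]
The Paley--Wiener theorem, applied to $e^{\sigma t}k(t)$, gives $\|u\|_\sigma\le A\|u_0+R\|_\sigma$. For small $\epsilon$ we conclude that $\|u\|_\sigma+\|y\|_\sigma\le AD$. If $AD<\epsilon$, continuity of $y$ extends this bound to all $t_1$. Then \eqref{eq:duhamel} bounds $\|\mu_t-\hat\mu\|$.

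(b) Choose $\sigma\in(0,\re z_0)$ so that $\Delta$ has no zero on the line $\re z=\sigma$. Since $\Delta\to1$ along this line, $|\Delta|$ is bounded below on it. Now let $\|w\|_\sigma$ be the $L^2(0,\infty)$ norm of $e^{-\sigma t}w$. Suppose $0<|\delta|\le\epsilon$ and $|y|\le\epsilon$ for all time. Then $|u|\le A\epsilon$, so $\|u\|_\sigma$ is finite. Claim \ref{cl:kernel} and Young's inequality give $\|R\|_\sigma\le o(1)\|u\|_\sigma$. Plancherel's theorem applied to \eqref{eq:volterra} gives $\|u\|_\sigma\le A(|\delta|+\|R\|_\sigma)$. Hence $\|R\|_\sigma\le o(1)|\delta|$.

The Laplace transform of the left side of \eqref{eq:volterra} vanishes at $z_0$. Therefore
\[
|\delta|\left|\frac{1-e^{-z_0\theta}}{z_0}\right|=\left|\int_0^\infty e^{-z_0t}R(t)\,dt\right|\le A\|R\|_\sigma\le o(1)|\delta| .
\]
This is impossible for small $\epsilon$, uniformly in $\delta$.
\end{proof}

\subsection{The Transfer Function}
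This subsection concerns rule (S). For $\re z\ge0$, put $\zeta=1/(1+z)$ and $e_z(T)=\int_0^Te^{-zt}dt$. Let $K_{n+1}=F(K_n,T_n)$, $n\in\mathbb Z$, be the stationary chain, and consider the recursion
\begin{equation}\label{eq:eta}
\eta_{n+1}=e^{-zT_n}F_K(K_n,T_n)\,\eta_n+e_z(T_n)F_T(K_n,T_n).
\end{equation}
Iterating from the infinite past gives a series that converges in $L^1$, uniformly in $z$, by \eqref{eq:contract}. Its sum is a stationary solution. We write $(K,\eta,T)$ for $(K_0,\eta_0,T_0)$, and $x=T-K$. Note that $T$ is independent of $(K,\eta)$.

\begin{claim}\label{cl:eta}
We have $|\eta|\le2K$. If $b\le0.3$, then $|\eta|\le\frac32K$.
\end{claim}
\begin{proof}
It is enough to show that \eqref{eq:eta} preserves the bound $|\eta|\le\lambda K$ for the stated $\lambda$. As $|e_z(T)|\le T$, we need $\lambda K|F_K|+TF_T\le\lambda F$. If $F_K\ge0$, this follows from \eqref{eq:F}. If $F_K<0$, it reads $(\lambda+1)(bv^2-1)\le(\lambda-1)(1+bv^3)$ with $v=x/K>0$. For $\lambda=2$ this is $bv^2(3-v)\le4$, which always holds. For $\lambda=\frac32$ it is $bv^2(5-v)\le6$, which holds because $v^2(5-v)\le500/27$.
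\end{proof}

\begin{claim}\label{cl:rep}
For $j=1,2,3$, the Laplace transform of $g^0_{Z^j}(0,t)$ is $h_j(z)=j\,\E[K^{j-1}\eta]$. In particular, $G=\E[K^2\eta]/\E q$.
\end{claim}
\begin{proof}
By continuity we may assume $\re z>0$. Define
\[
\phi_n(w)=\E\big[e^{-z(T_1+\dots+T_n)}K_{n+1}^j\mid K_1=w\big],\qquad c_n=\E\phi_n(K).
\]
The kernel $g^0_{Z^j}(0,t)$ equals $c_0$ minus the mean of $Z(t)^j$ for a flow started from $(K,0)$. Losses have rate one, so the Laplace transform of that mean is the expected sum of $e^{-zt}Z(t-)^j$ over the loss times. Thus $h_j=c_0/z-\sum_{n\ge1}c_n$. Integration by parts in $T$ gives
\[
\E\big[e_z(T)\,\partial_T\,\phi_n(F(K,T))\big]=\frac{c_n-(1+z)c_{n+1}}{z}.
\]
Sum over $n\ge0$. The right sides add up to $h_j$. By the chain rule and stationarity, the left sides are the terms of the series for $j\,\E[K^{j-1}\eta]$. Its partial sums are dominated by Claim \ref{cl:eta}.
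\end{proof}

Multiplying \eqref{eq:eta} by $K_1^2$ and using \eqref{eq:F}, we obtain
\begin{equation}\label{eq:key}
K_1^2\eta_1=e^{-zT}(K^2-bx^2)\,\eta+bx^2e_z(T).
\end{equation}
Direct integration gives
\[
\E[x^2e^{-zT}\mid K]=\zeta K^2-2\zeta^2K+2\zeta^3,\qquad \E[x^2e_z(T)\mid K]=\zeta^2\,\Xi,
\]
where $\Xi=(K-2)^2+zq+2\zeta$. Taking expectations in \eqref{eq:key}, we arrive at
\begin{equation}\label{eq:identity}
(1+z/b)(1+z)\,\E[K^2\eta]=\E\big[\Xi+2(K-\zeta)\eta\big].
\end{equation}

\begin{claim}\label{cl:H}
The function $H(z)=zG(z)/b$ satisfies $|H(z)-1|\le16/|z|$ for $\re z\ge0$. Moreover, $zH'(z)\to0$ as $z\to\infty$ along the imaginary axis.
\end{claim}
\begin{proof}
Put $k=K-1$. By \eqref{eq:identity},
\[
H=\frac{z}{z+b}\left(1+\zeta\,\frac{\E[2\zeta-2k+2(K-\zeta)\eta]}{\E q}\right).
\]
By Claim \ref{cl:eta}, the integrand has modulus at most $10+14|k|+4k^2\le15q$. This gives the first statement. The terms containing $\eta$ equal $h_2-2\zeta h_1$. The second statement follows because $h_1',h_2'\to0$ on the axis, by Claim \ref{cl:kernel} and the Riemann--Lebesgue lemma.
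\end{proof}

A steep loss function holds the mean window nearly constant. The modes that remain are close to the zeros of $G$, so we must locate these zeros. At a zero, $\E[K^2\eta]=0$. We are therefore free to subtract a multiple of $K^2\eta$ on the right of \eqref{eq:identity}, and a suitable multiple makes the unknown term smaller than the known one.

\begin{claim}\label{cl:ineq}
Let $b\le0.3$ and $z=i\omega$. There is a complex number $\beta$ with $|\beta|<1$ such that $\varphi=2K-2\zeta-\beta K^2$ satisfies $\E|\varphi\eta|<|\E\,\Xi|$.
\end{claim}
The proof, which starts by taking absolute values in \eqref{eq:key}, is in the Appendix.

\begin{proposition}[Minimum phase]\label{prop:minphase}
If $b\le0.3$, then $G$ has no zero with $\re z\ge0$.
\end{proposition}
\begin{proof}
In this half-plane $\re\Xi>0$. Hence $\Phi=(1+z/b)(1+z)\E[K^2\eta]/\E\,\Xi$ is analytic there and has the same zeros as $G$. By \eqref{eq:identity}, $\Phi\to1$ at infinity. On the imaginary axis, \eqref{eq:identity} gives
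\[
\Phi=\frac{1+\E[\varphi\eta]/\E\,\Xi}{1-\beta\zeta/(1+z/b)} .
\]
By Claim \ref{cl:ineq}, the numerator and denominator have positive real parts. So $\Phi$ avoids $(-\infty,0]$ on the boundary of every large half-disk. By the argument principle, it has no zero.
\end{proof}

\subsection{Stability Analysis}
Recall the parameters $\theta$, $\Gamma$ and $a=b\Gamma\theta$ from \eqref{eq:params}.

\begin{theorem}[Sharp threshold]\label{thm:sharp}
Assume rule (S) and $0<b\le0.3$. There are a constant $\Gamma_0$ and a function $a^*(\Gamma)=\pi/2+O(1/\Gamma)$, both depending only on $b$, with the following property. Whenever $\Gamma\ge\Gamma_0$, the fixed point is locally exponentially stable if $a<a^*(\Gamma)$ and unstable if $a>a^*(\Gamma)$.
\end{theorem}
\begin{proof}
By Proposition \ref{prop:minphase} and Claim \ref{cl:H}, $(1+|z|)|G(z)|$ lies between two positive constants on $\re z\ge0$. So for large $\Gamma$, every solution of $\Gamma|G(z)|=1$ in this half-plane has $|z|$ of order $\Gamma$, and $H(z)=1+O(1/\Gamma)$ there.

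Fix such a $\Gamma$ and let $\theta$ vary. At $\theta=0$, a zero of $\Delta$ with $\re z\ge0$ would satisfy $z=-b\Gamma H(z)$, whose real part is negative. So there is none. For all $\theta\ge0$, the zeros with $\re z\ge0$ lie in the bounded set $\Gamma|G|\ge1$. Their number can thus change only through the imaginary axis.

By Claim \ref{cl:H}, $|G(i\omega)|$ is strictly decreasing for large $\omega$. Hence $\Gamma|G(i\omega)|=1$ has exactly one positive solution $\omega_c$, and $\omega_c=b\Gamma|H(i\omega_c)|$. The only possible imaginary zeros are $\pm i\omega_c$. They occur exactly when
\[
\omega_c\theta=\pi/2+\arg H(i\omega_c)+2\pi n,\qquad n=0,1,2,\dots
\]
At such a zero,
\[
\re\frac{G'(z)/G(z)-\theta}{z}=\re\left(-\frac1{z^2}+\frac{H'(z)}{zH(z)}\right)=\frac{1+o(1)}{\omega_c^2}>0,
\]
where $o(1)$ refers to $\Gamma\to\infty$ and does not depend on $n$. So the zero is simple, and the quantity on the left is $\re(dz/d\theta)^{-1}$. Every crossing is therefore from left to right. Set
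\[
a^*=\frac{\pi/2+\arg H(i\omega_c)}{|H(i\omega_c)|}.
\]
For $a<a^*$ there is no zero with $\re z\ge0$, and for $a>a^*$ there is one with $\re z>0$. Proposition \ref{prop:lin} completes the proof.
\end{proof}

Instability depends neither on the shared loss rate nor on the bound on $b$.

\begin{theorem}[Instability]\label{thm:unstable}
Let $b\in(0,1)$ and $\delta>0$. There is $\theta_0(b,\delta)>0$ such that, under either rule, every fixed point with $a\ge\pi/2+\delta$ and $\theta\le\theta_0$ is unstable. Under (S), the conditions $a\ge3$ and $\theta\le0.02$ suffice.
\end{theorem}
\begin{proof}
Put $a'=g(0)\Gamma\theta$ and $H=zG/g(0)$. By Claim \ref{cl:kernel}, $a'\ge\pi/2+\delta/2$ for small $\theta$. With $w=z\theta$, the equation $\Delta=0$ reads
\[
we^w=-a'H(w/\theta).
\]
If $H$ is replaced by one, a root is $w_0=v(i-\cot v)$, where $v\in(\pi/2,\pi)$ solves $(v/\sin v)e^{-v\cot v}=a'$. Its real part is positive and increases with $a'$.

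Take a closed disk of radius $\varrho$ about $w_0$ in the open right half-plane. The function $w-w_0+\log(w/w_0)$ vanishes at the center, and its derivative has real part at least one. So its modulus is at least $\varrho$ on the boundary. By Rouch\'e's theorem, the disk contains a root of the full equation provided that $|\log H(w/\theta)|<\varrho$ on it.

Choose $\varrho=\min(1,\re w_0/2)$. By \eqref{eq:k2}, $|H(z)-1|\le A|z|/(\re z)^2$ for $\re z\ge1$. On the disk, $|\im w|\le\pi+1$, so this bound is at most $\theta$ times a constant depending only on $b$ and $\delta$. The condition holds for small $\theta$, and Proposition \ref{prop:lin}(b) applies.

Under (S) with $a\ge3$, we have $v>1.8$ and $\re w_0>0.41$. Take $\varrho=0.4$, so that $|w|\ge1.4$. If $\theta\le0.02$, Claim \ref{cl:H} gives $|H-1|\le0.23$, and so $|\log H|<0.27$.
\end{proof}

We can now return to the original units. Let $K_0=(bC\tau/c)^{1/3}$ be CUBIC's \emph{recovery time}, the time it takes to regain the window $C\tau$ after a loss at that window.

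\begin{corollary}\label{cor:bdp}
Let $p$ be given by \eqref{eq:p}, and let $\delta>0$. There is $\epsilon(b,\delta)>0$ such that the following hold whenever $C\tau\ge1$ and $\tau\le\epsilon K_0$.
\begin{enumerate}
\item[(i)] If $bC\tau\ge\pi/2+\delta$, every fixed point is unstable, under (S) and under (P).
\item[(ii)] If $bC\tau\le\pi/2-\delta$ and $b\le0.3$, the fixed point under (S) is locally exponentially stable.
\end{enumerate}
\end{corollary}
\begin{proof}
Since $\what>C\tau$, equation \eqref{eq:theta} and Claim \ref{cl:moments} give $\theta\le A(1+\theta)\epsilon$. So $\theta=O(\epsilon)$. By \eqref{eq:pparams}, $bC\tau\le a\le bC\tau+\theta$, and $\Gamma\ge1/\theta$ under (S). Now apply Theorems \ref{thm:unstable} and \ref{thm:sharp}.
\end{proof}

\subsubsection*{Oscillation}
The theorems above are local. To see how large the effect can be, we withhold losses for a single round trip. This spares at most a fraction $\theta$ of the flows a decrease.

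\begin{proposition}\label{prop:osc}
Assume (S) and \eqref{eq:p}. Start from the stationary law, with $r=0$ on $[0,\tau]$.
\begin{enumerate}
\item[(a)] If $\theta\le1$, then $m(2\tau)/\what=e^{-ba\theta/2}+O(\theta)$, with a constant depending only on $b$.
\item[(b)] Suppose that
\[
M:=C\tau-\Big(\big((1-b)\what\big)^{1/3}+3\ell(c/b)^{1/3}\tau\Big)^3\ge232 .
\]
Then bursts of losses alternate forever with loss-free periods of length at least $\tau$. In particular, the solution does not converge to the fixed point.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Use the rescaled units. On $[0,\theta]$ there are no losses, so $y\ge0$, and $y(t)=bt+O(t^2)$ because $\kappa=3\E q$. The integral of the loss rate over $[\theta,2\theta]$ is thus
\[
I=\theta+\Gamma\int_0^\theta y(t)\,dt=\theta+\tfrac12a\theta\,(1+O(\theta)).
\]
By \eqref{eq:mdot} and \eqref{eq:growth}, $\dot y=O(1)-b(1+u)(1+y)$. Hence $1+y(2\theta)=e^{-bI}+O(\theta)$. The error is uniform in $a$ because $we^{-w/2}$ is bounded for $w\ge0$.

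(b) Use the original units. Call $t_0$ a \emph{restart} if $C\tau\le m(t_0)\le\what$ and $r=0$ on $[t_0,t_0+\tau]$. Time zero is a restart. We show that each restart is followed by another.

Let $C\tau+B(t)$ be the mean window at time $t_0+t$ if there were no further losses. Then $B(0)\ge0$ and $\dot B(t)=3c\,\E(x+t)^2$, where $x=s(t_0)-K(t_0)$. The integral of $r$ over $[t_0+\tau,t_0+2\tau]$ is $I=\tau^{-1}\int_0^\tau B(t)\,dt>0$. For every real $w$,
\[
232\int_0^1(1-t)(w+t)^2dt-\int_0^3(w+t)^2dt=\frac{339w^2+205w+31}{3}>0 .
\]
It follows that $B(3\tau)\le232\,I$.

Let $t\in[2\tau,3\tau]$. A flow has no loss in $[t_0,t_0+t]$ with probability at most $e^{-I}$, independently of its state at $t_0$. Given at least one loss, its mean window is at most $C\tau-M$, by \eqref{eq:growth} and Minkowski's inequality. Therefore
\[
m(t_0+t)-C\tau\le232\,Ie^{-I}-(1-e^{-I})M\le0 .
\]
Let $t_1=\inf\{t\ge t_0+3\tau:m(t)>C\tau\}$. It is finite, since otherwise losses would cease and $m$ would diverge. We have $m(t_1)=C\tau$ and $m\le C\tau$ on $[t_1-\tau,t_1]$, so $t_1$ is a restart.
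\end{proof}

The hypothesis of (b) holds when $\tau/K_0$ is small and $C\tau$ is large. If $\tau$ is fixed and $C\to\infty$, then $\theta$ is of order $C^{-1/3}$ and $a\theta$ is of order $C^{2/3}$. A disturbance that touches a vanishing fraction of the flows then drives $m(2\tau)/(C\tau)$ to zero. The depth of this drop reflects the assumption, shared with \cite{vht}, that a flow may decrease several times in one round trip.

\subsection*{Summary}
For the many-flow limit \eqref{eq:limit} with loss function \eqref{eq:p}, $C\tau\ge1$ and $\tau/K_0$ small, we have shown:
\begin{description}
\item[(a)] Under (S), there is a unique fixed point.
\item[(b)] Under (S) with $b\le0.3$, it is locally exponentially stable when $bC\tau$ is a fixed margin below $\pi/2$.
\item[(c)] Under (S) and (P), every fixed point is unstable when $bC\tau$ is a fixed margin above $\pi/2$.
\item[(d)] Under (S) with $C\tau$ large, one loss-free round trip leads to permanent oscillation.
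\end{description}

\section{Examples}\label{sec:ex}
Table \ref{tab:ex} lists the configurations simulated in \cite{vht}, where $b=0.2$ and $c=0.4$. We take packets of 1000 bytes, which matches the value $\hat s\approx4$ s reported there. The entries follow from \eqref{eq:theta} and $3\le\kappa\le9.6$. Every row has $a\ge3$ and $\theta\le0.02$. By Theorem \ref{thm:unstable}, the many-flow limit under (S) is unstable in all four cases, although the fluid model is locally stable in each.

\begin{table}[h]
\centering
\begin{tabular}{l|l|r|l|l}
$C$ & $\tau$ & $bC\tau$ & $\theta$ at most & range of $ba\theta/2$\\\hline
1 Gbps & 1 ms & 25 & 0.0006 & 0.0009--0.0014\\
100 Mbps & 10 ms & 25 & 0.006 & 0.009--0.014\\
1 Gbps & 10 ms & 250 & 0.003 & 0.04--0.07\\
1 Gbps & 100 ms & 2500 & 0.012 & 1.9--2.9
\end{tabular}
\caption{The configurations of \cite{vht}. The last column is the exponent in Proposition \ref{prop:osc}(a).}
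\label{tab:ex}
\end{table}

This does not conflict with the published simulations. They use at most 20 flows, so in steady state the whole population sees less than one loss per round trip, which is far from the many-flow regime. The last column also suggests that the effect on the mean window is small in the first three rows. It is large only at 100 ms, the one configuration in which \cite{vht} observed instability.

\section{Conclusion}\label{sec:concl}
Under a shared loss rate, the two DEs of the CUBIC fluid model are exact, but the closure that completes them changes the answer to the stability question. The exact limit has a finite delay margin. For steep loss functions and $b\le0.3$, we located that margin and proved local exponential stability below it. The result is also constructive: a loss function stabilizes the population if its steepness $\Gamma$ is at least $\Gamma_0$ and satisfies $b\Gamma\theta<a^*(\Gamma)$.

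Some questions remain. Our stability result is local, and we have not computed $\Gamma_0$. Under rule (P), we proved that no fixed point above the threshold is stable, but we did not construct fixed points or prove stability below it. Heterogeneous delays, queueing delay and fast convergence are outside the model.

\section{Appendix}
We prove Claim \ref{cl:ineq}. Let $b\le0.3$ and $z=i\omega$. By conjugation we may take $\omega\ge0$. Put $\xi=|\zeta|^2=1/(1+\omega^2)$ and $k=K-1$. Then
\[
\re\Xi=(K-2)^2+2\xi,\qquad \im\Xi=\omega(k^2+1-2\xi).
\]
The numbers $\zeta$ and $1-\zeta=i\omega\zeta$ are orthogonal, with squared moduli $\xi$ and $1-\xi$.

\subsection{A Weighted Bound on $\eta$}
Take absolute values and expectations in \eqref{eq:key}. Use stationarity and the identity $|K^2-bx^2|=K^2-bx^2+2(bx^2-K^2)^+$. This gives
\[
\E[q|\eta|]\le\E[x^2|e_z(T)|]+2\,\E[(x^2-K^2/b)^+|\eta|].
\]
Define $L=L_1+L_2\ge0$ by
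\begin{align*}
L_1(K)&=\E[x^2T\,1_{x<0}\mid K]=(K-2)^2+2-(2K+6)e^{-K},\\
L_2(K)&=3K\,\E[(x^2-1.82^2K^2)^+\mid K]=6K(1+1.82K)e^{-2.82K}.
\end{align*}
Since $1/b\ge1.82^2$, $|\eta|\le\frac32K$ and $|e_z(T)|\le T$, we obtain
\begin{equation}\label{eq:low}
\E[q|\eta|]\le\E[(K-2)^2+2+L_2].
\end{equation}
For $\omega>0$, the Cauchy--Schwarz inequality gives another bound on the region $x>0$:
\[
\int_0^\infty x^2e^{-x}\big|1-e^{-i\omega(K+x)}\big|\,dx\le\sqrt{2\big(4-4\re(\zeta^3e^{-i\omega K})\big)}\le2\sqrt{2+2\xi^{3/2}} .
\]
Therefore
\begin{equation}\label{eq:high}
\E[q|\eta|]\le\E[L+d\,e^{-K}],\qquad d=\frac2\omega\sqrt{2+2\xi^{3/2}} .
\end{equation}

\subsection{Polynomial Bounds}
We have $L_1''=2-2(1+K)e^{-K}$ and
\[
L_2''=6e^{-2.82K}\big(14.473368K^2-12.5772K-2\big).
\]
On $[0,1]$, $L_2''<0$, so $L''\le2-4/e<0.53$. For $K\ge1$, the polynomial in $L_2''$ is at most $k(16.4+14.5k)$. As $e^{1.82}>6.17$, the bound $L''\le2$ follows from $k(8+7.1k)\le(2+k)e^{1.82k}$. To verify the latter, use $e^{1.82k}\ge4.94k$ for $k\le0.85$ and $e^{1.82k}\ge6.1k^2$ for $k\ge0.85$.

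Rounded to five decimals,
\[
L(1)=1.06550,\quad L'(1)=-0.97736,\quad L(1.5)=0.73035,\quad L'(1.5)=-0.25168 .
\]
For $K\le1$, put $j=1-K\in[0,1]$. For $K\ge1$, put $v=K-1.5\ge-0.5$. Taylor's theorem, and the fact that $(e^w-1-w)/w^2$ is increasing, give
\begin{align}
K\le1:\quad&L\le1.066+0.978j+0.265j^2,&&e^{-K}\le0.368(1+j+0.72j^2);\label{eq:j}\\
K\ge1:\quad&L\le0.732-0.25v+v^2,&&e^{-K}\le0.2232(1-v+0.6v^2).\label{eq:v}
\end{align}
Finally, $L_2$ has a single maximum, at $K=0.528\ldots$, where it is below $1.41$. Also $L_2(1)<1.01$ and $L_2(1.25)<0.73$.

\subsection{Frequencies $\omega\ge1$}
Take $\beta=1-\zeta$. Then $\varphi=2k\zeta+(1-k^2)(1-\zeta)$. As $\xi\le1/2$, we have $|\varphi|\le\sqrt{1-\xi}\,q$ and $d\sqrt{1-\xi}\le3.3\sqrt\xi$. By \eqref{eq:high} and the Cauchy--Schwarz inequality,
\[
\E|\varphi\eta|\le\E V,\qquad V=\sqrt{L^2+(3.3e^{-K})^2}.
\]
Next, $1.8\xi+0.43\omega(1-2\xi)\ge0.8$. Indeed, this is equivalent to $0.43\omega^3-0.8\omega^2-0.43\omega+1\ge0$, and the cubic exceeds $(\omega-1.47)^2(0.43\omega+0.4642)$ for $\omega\ge1$. Since $0.9^2+0.43^2<1$,
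\[
|\E\,\Xi|\ge\E[0.9\re\Xi+0.43\im\Xi]\ge\E Q,\qquad Q=0.9(K-2)^2+0.43k^2+0.8 .
\]
It remains to check that $V<Q$. For $K\le1$, \eqref{eq:j} and the triangle inequality give
\[
V\le1.62+1.56j+0.92j^2<1.7+1.8j+1.33j^2=Q .
\]
For $K\ge1$, \eqref{eq:v} gives
\[
Q^2-V^2\ge(1.1325-0.47v+1.33v^2)^2-(0.732-0.25v+v^2)^2-0.737^2(1-v+0.6v^2)^2 .
\]
With coefficients rounded to four decimals, the right side is
\[
(0.2036+0.3878v+0.25v^2)+v^2(0.2619-0.0984v+0.5734v^2).
\]
Both quadratics have discriminant below $-0.05$, so the sum is positive.

\subsection{Frequencies $\omega<1$}
Now $\xi>1/2$. Take $\beta=1-2\zeta/3$ and put $\alpha=|\beta|=\sqrt{1-8\xi/9}$. Then
\[
\varphi=\tfrac13(4k-q)\,\zeta+(1-k^2)(1-\zeta).
\]
For $K\ge1$ we have $|4k-q|\le q$, so $|\varphi|\le\alpha q$. For $K\le1$, using $\alpha\ge1/3$,
\[
|\varphi|^2=\alpha^2q^2+\tfrac89\xi qj+\big(\tfrac{16}9\xi-4(1-\xi)\big)j^2\le\big(\alpha q+\tfrac43\xi j\big)^2 .
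\]
With Claim \ref{cl:eta}, this yields
\begin{equation}\label{eq:gap}
|\E\,\Xi|-\E|\varphi\eta|\ge\E\big[(K-2)^2+2\xi-2\xi K(1-K)^+\big]-\alpha\,\E[q|\eta|].
\end{equation}

Squaring shows that $\alpha\le1.05-0.6\xi$. Also, $\alpha d\le5\xi$ on $[0.5,0.8]$. This is equivalent to $25\xi(1-\xi)-8(1-8\xi/9)(1+\xi^{3/2})\ge0$, and the left side is concave and positive at both endpoints.

For $\xi\le0.8$, insert these two bounds and \eqref{eq:high} into \eqref{eq:gap}. The resulting lower bound is affine in $\xi$. By \eqref{eq:psi}, its values at $\xi=0.5$ and $\xi=0.8$ are $\E f_1$ and $\E f_2$, where
\begin{align*}
f_1&=(K-2)^2+1-0.75L-2.5e^{-K}-K(1-K)^++\psi(K)/20,\\
f_2&=(K-2)^2+1.6-0.57L-4e^{-K}-1.6K(1-K)^+ .
\end{align*}
For $\xi\ge0.8$, use $\alpha\le0.57$ and \eqref{eq:low}. Then \eqref{eq:gap} is at least $\E f_3$, where
\[
f_3=0.43(K-2)^2+0.46-0.57L_2-1.6K(1-K)^+ .
\]
It suffices to show that $f_1$, $f_2$ and $f_3$ are positive.

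For $K\le1$, use \eqref{eq:j}, $\psi\ge-2-3j-j^2$ and $L_2<1.41$ to get
\[
f_1\ge0.18-0.81j+1.08j^2,\quad f_2\ge0.52-1.63j+1.38j^2,\quad f_3\ge0.08-0.74j+2.03j^2 .
\]
All three discriminants are negative.

For $K\ge1$, \eqref{eq:v} gives $f_1\ge0.124-0.067v-0.01v^2+0.05v^3$. This cubic is positive on $[-0.5,1]$ and increasing for $v\ge1$. Next, $f_3\ge0.43(0.75)^2+0.46-0.57(1.01)>0$ on $[1,1.25]$, and $f_3\ge0.46-0.57(0.73)>0$ for $K\ge1.25$. Finally, $f_2-f_3=(1.14K-0.58)e^{-K}>0$. This proves Claim \ref{cl:ineq}. \qed

\end{document}
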